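# Coding and the Local Stability of Mixed Equilibria in Genetic Algorithms with a State Dependent Fitness Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which mixed equilibria of an economic system can be made locally stable for the expected dynamics of a simple Genetic Algorithm without mutation, if only the coding of the actions may be chosen. We allow redundant codings and consider regular equilibria represented by nondegenerate population states. For one point crossover with probability above an explicit threshold, a stabilizing coding exists if and only if the equilibrium has index $+1$ and its payoff Jacobian is either nonsymmetric or negative definite. No crossover operator stabilizes any other regular equilibrium. The threshold is always below one, and it is sharp for cyclically symmetric rock-paper-scissors games. Uniform crossover is strictly weaker: for a fixed crossover probability below one and sufficiently weak selection, it loses exactly the equilibria with a positive definite Jacobian. For completely mixed equilibria our construction survives small mutation probabilities.

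## 1. Introduction

Genetic Algorithms (GAs) were introduced by Holland [15] as a method of search, but economists also use them to describe learning populations (e.g., Arifovic [3]). The fitness of a string is then a payoff that depends on what the other agents do. Building on the exact model of Vose and Liepins [19] and Nix and Vose [17], Dawid [7] determined which homogeneous states of such a system are stable. Vose and Wright [20] did the same for static fitness. Dawid showed that a strict homogeneous equilibrium is always stable, and he observed that the stability of other homogeneous states may depend on the coding.

Many economic systems have only mixed equilibria. Without crossover the coding is irrelevant for them, since the action frequencies follow the discrete replicator dynamics. This dynamics spirals away from the equilibrium even in the zero-sum rock-paper-scissors game (see Hofbauer and Sigmund [14]). With crossover the coding does matter, and the economic model does not prescribe it. We therefore ask: *which mixed equilibria can a simple GA learn, at least locally, if we are free to choose the coding?*

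Several neighboring questions have been studied. Hines [13] related evolutionary stability to stability under all covariance structures of a population. Flatt, Maire, and Doebeli [11] observed that recombination can damp host-parasite cycles. Arigapudi, Edhan, Heller, and Hellman [4] analyze stability under recombination for a given decomposition of actions into traits. Meyerson, Qiu, and Miikkulainen [16] use redundant codings to shape the offspring distribution of crossover.

The closest results come from learning theory. Demichelis and Ritzberger [8] showed that index $+1$ is necessary for stability under a broad class of dynamics. Du [9] proved that in generic symmetric games every equilibrium of index $+1$ is stable for some myopic adjustment dynamics. Toonsi and Shamma [18] stabilize mixed equilibria by attaching a designed auxiliary system to the replicator dynamics, and Abdelraouf, Gupta, and Shamma [1, 2] study the power and the limits of passive and of stable auxiliary systems. In these constructions it is the learning rule that is designed. Here the rule is the textbook GA, and only the meaning of the strings can be changed.

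We show that this is enough, and we identify the exceptions. Among regular equilibria with nondegenerate representations, one point crossover at a high enough rate can stabilize every equilibrium of index $+1$, except those whose Jacobian is symmetric but not negative definite. No crossover operator can do more (Propositions 3 and 5). This includes equilibria at which every small shift of the population favors the actions that have become more frequent. Under weak selection and a fixed crossover probability, uniform crossover cannot stabilize these (Corollary 1). For rock-paper-scissors we find the exact crossover probability that is needed (Corollary 2). All results are local, and mutation is absent except in Proposition 7.

## 2. The model of the coded Genetic Algorithm

The agents choose among $m$ actions. If the action frequencies are $x$, action $a$ earns $f_a(x)>0$, where $f$ is smooth. A *coding* is a map $c$ from $\Omega=\{-1,1\}^l$ onto the set of actions. The length $l$ is arbitrary, and many strings may code the same action. A state $\phi$ is a probability vector on $\Omega$, with action frequencies $x(\phi)$. The string $k$ has fitness $f_{c(k)}(x(\phi))$.

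Let $\mathcal S$ denote proportional selection. Crossover draws a random set $A$ of positions, takes these bits from one parent, and takes the rest from the other. Thus $\mathcal M(\phi)=\mathbb E_A[\phi_A\otimes\phi_{A^c}]$, where $\phi_A$ is the marginal on $A$. The expected dynamics is

$$\phi^{t+1}=\mathcal M(\mathcal S(\phi^t)).\tag{1}$$

For a nonempty set $S$ of positions let $\lambda_S$ be the probability that $S\subset A$ or $S\subset A^c$. These are the numbers $2m_{0,j}$ of [7]. We assume $\lambda_S<1$ for $|S|\ge2$. If crossover is applied with probability $\chi\in(0,1]$, then $\lambda_S\ge1-\chi$. One point and uniform crossover have, respectively,

$$\lambda_S=1-\chi\,\frac{\max S-\min S}{l-1},\qquad \lambda_S=1-\chi+\chi\,2^{1-|S|}.\tag{2}$$

Let $p$ be an equilibrium that uses $d+1\ge2$ actions. The used actions earn the same payoff $\bar f$, and no action earns more. Let $T$ be the $d$-dimensional space of vectors that sum to zero and vanish on the unused actions. Define linear maps $B$ and $C$ on $T$ by

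$$v\cdot Bw=\frac{v\cdot Df(p)w}{\bar f},\qquad C=\operatorname{diag}(p)-pp^T .$$

We call $B$ the *Jacobian*. Throughout, $p$ is *regular*: unused actions earn strictly less than $\bar f$, and $B$ is nonsingular. The *index* of $p$ is the sign of $\det(-B)$. Definiteness always refers to the quadratic form and does not require symmetry. We call $p$ **admissible** if it has index $+1$ and $B$ is either nonsymmetric or negative definite.

The map $C$ is symmetric and positive definite, and we put $\|v\|^2=v\cdot C^{-1}v$. The linearized replicator dynamics on $T$ is $I+CB$. We denote its spectral radius by $\rho$ and set

$$\kappa=\min_{v\ne0}\frac{v\cdot Bv}{Bv\cdot CBv}.$$

A state $\nu$ *carries* $p$ if it is a fixed point of (1) with $x(\nu)=p$. Selection does not move such a state, so $\mathcal M(\nu)=\nu$. By Geiringer's theorem [12], the fixed points of $\mathcal M$ are exactly the product distributions. We call a bit *free* if $\nu$ gives both of its values positive probability. The state $\nu$ is *nondegenerate* if the map from the means of the free bits to the action frequencies has rank $d$ at $\nu$.

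Nondegeneracy is a mild requirement. There are only countably many such polynomial maps, so by Sard's theorem almost every $p$ with a given support is carried by nondegenerate states only, whatever the coding. It does require $l\ge d$, which is why we allow redundancy.

The states carrying $p$ usually form a continuum. We therefore call $\nu$ *stable* if it is Lyapunov stable and every trajectory starting near it converges to a state carrying $p$. It is *unstable* if it is not Lyapunov stable. A coding **stabilizes** $p$ if some nondegenerate state carrying $p$ is stable.

## 3. Stability of the mixed equilibria

Let $\nu$ be a nondegenerate state carrying $p$, with $l'$ free bits. The states with support in that of $\nu$ form an invariant face. We write them as $\nu(1+y)$, where $y$ lies in the space $H$ of functions with mean zero in $L^2(\nu)$. The norm of $H$ is denoted by $|\cdot|$.

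For a nonempty set $S$ of free bits let $w_S$ be the product of the standardized bits in $S$. These Walsh functions are an orthonormal basis of $H$ (for their use in GAs see [21]). Define $\Lambda w_S=\lambda_Sw_S$, and let $H_1=\ker(I-\Lambda)$ be the span of the single bits.

The change of the action frequencies caused by $y$ is $\Phi y=\mathbb E_\nu[y(k)e_{c(k)}]\in T$, where $e_a$ is the $a$th unit vector. We have $(\Phi^*v)(k)=v_{c(k)}-p\cdot v$ and $\Phi\Phi^*=C$. Hence $\Phi$ maps $U=\operatorname{range}\Phi^*$ isometrically onto $(T,\|\cdot\|)$. Put

$$h_S=\Phi w_S,\qquad C_1=\sum_{|S|=1}h_Sh_S^T,\qquad N=H_1\cap\ker\Phi .$$

Then $\sum_Sh_Sh_S^T=C$. Nondegeneracy means that $\Phi H_1=T$, or equivalently that $C_1$ is positive definite. Finally let

$$\Gamma(z)=\sum_S\frac{\lambda_S}{z-\lambda_S}\,h_Sh_S^T,\qquad D(z)=\det\big[(1-z^{-1})(I-\Gamma(z)B)\big].\tag{3}$$

The function $D$ extends continuously to $\{|z|\ge1\}\cup\{\infty\}$, with $D(\infty)=1$ and $D(1)=\det(-C_1B)\ne0$.

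We say that $\nu$ is *separated* if all strings outside its support code unused actions. This holds trivially if all bits are free.

**Proposition 1.** The linearization of (1) at $\nu$ on the invariant face is

$$L=\Lambda(I+\Phi^*B\Phi).$$

It is the identity on $N$ and leaves $N^\perp$ invariant. Its eigenvalues on $N^\perp$ with $|z|\ge1$ are the zeros of $D$ in this region. If one of them has $|z|>1$, then $\nu$ is unstable. If there are none and $\nu$ is separated, then $\nu$ is stable.

*Proof.* All used actions earn $\bar f$. Differentiating $\mathcal S$ therefore gives $y\mapsto y+v_{c(k)}-p\cdot v$ with $v=Df(p)\Phi y/\bar f$, which is $I+\Phi^*B\Phi$. The map $\phi\mapsto\phi_A\otimes\phi_{A^c}$ has derivative $y\mapsto\mathbb E_\nu[y\mid k_A]+\mathbb E_\nu[y\mid k_{A^c}]$. Averaging over $A$ gives $\Lambda$.

Both $L$ and $L^*$ are the identity on $N$, so $N^\perp$ is invariant. The identity $\det(I-XY)=\det(I-YX)$ yields

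$$\det(z-L)=(z-1)^{l'-d}\,z^d\,D(z)\prod_{|S|\ge2}(z-\lambda_S).$$

As $\dim N=l'-d$, this proves the claim about the eigenvalues. An eigenvalue outside the closed unit disc implies instability, because $\nu$ is an interior point of the face.

Now let $\nu$ be separated. The full linearization is block triangular, and its block $J$ on the strings outside the face is nonnegative. Let $n(k)$ count the non-free bits in which $k$ differs from the value they have under $\nu$. Crossover preserves the mean of $n$, so

$$\sum_kn(k)J_{kj}=n(j)\,f_{c(j)}(p)/\bar f<n(j).$$

Hence $J$ has spectral radius below one.

The product states on the face with action frequencies $p$ form, near $\nu$, a manifold $Z$ of fixed points with tangent space $N$. Suppose that $D$ has no zero with $|z|\ge1$. Then all eigenvalues transverse to $Z$ lie inside the unit circle. In local coordinates $(a,b)$ with $Z=\{b=0\}$ and a suitable norm, one step of (1) satisfies $|b'|\le\theta|b|$ and $|a'-a|\le\text{const}\cdot|b|$, with $\theta<1$. Summing the geometric series proves stability. ■

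The next two propositions describe the cases in which the coding has no influence.

**Proposition 2.** If $\|(I+CB)v\|<\|v\|$ for all $v\neq0$, then for every coding and every crossover operator each nondegenerate separated state carrying $p$ is stable.

*Proof.* The map $I+\Phi^*B\Phi$ is the identity on $\ker\Phi$ and a strict contraction on the orthogonal complement $U$. Hence $|Ly|\le|y|$, with equality only for $y\in N$. ■

**Proposition 3.** If $p$ is not admissible, then for every coding and every crossover operator each nondegenerate state carrying $p$ is unstable.

*Proof.* If the index is $-1$, then $D(1)<0<D(\infty)$, so $D$ has a real zero $z>1$.

Otherwise $B$ is symmetric and $v\cdot Bv>0$ for some $v$. Choose $y\in H_1$ with $\Phi y=v$. The symmetric operator $\Lambda^{1/2}(I+\Phi^*B\Phi)\Lambda^{1/2}$ has the same eigenvalues as $L$. Its quadratic form at $y$ equals $|y|^2+v\cdot Bv>|y|^2$, so it has an eigenvalue above one. ■

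In a potential game $B$ is symmetric, so only local maxima of the potential can be stabilized. For admissible equilibria there are two further obstructions. Crossover may be too rare, or it may break up even the most closely linked bits too quickly.

**Proposition 4.** A nondegenerate state carrying $p$ is unstable in each of the following cases.

(a) Crossover has probability $\chi$, and $(1-\chi)\|(I+CB)v\|\ge\|v\|$ for all $v\in T$.

(b) There is a number $\lambda\in(0,1)$ with $\lambda_S\le\lambda$ for all $|S|\ge2$ and $(1-\lambda)(\kappa+1)>1$.

*Proof.* In each case we give a quadratic form $Q$ with $Q(Ly)\ge Q(y)$ that is positive somewhere on $N^\perp$. Then $L^ty\to0$ cannot hold on all of $N^\perp$. It remains to exclude eigenvalues of modulus one there. For this we extend $Q$ to a Hermitian form, so that a corresponding eigenvector satisfies $Q(Ly)=Q(y)$.

(a) Let $\alpha=1-\chi$, which is positive by the hypothesis. Write $y=\xi+\eta$ and $Ly=\xi'+\eta'$, with $\xi,\xi'\in U$ and $\eta,\eta'\in\ker\Phi$. Put $Q(y)=|\xi|^2/\alpha-|\eta|^2$, which is positive on $U\subset N^\perp$.

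We have $Ly=\Lambda(\omega+\eta)$, where $\omega=\xi+\Phi^*B\Phi\xi\in U$ satisfies $\alpha|\omega|\ge|\xi|$. Since $(I-\Lambda)(\Lambda-\alpha I)$ is positive semidefinite,

$$\langle\omega-\xi',\xi'-\alpha\omega\rangle+\langle\eta-\eta',\eta'-\alpha\eta\rangle\ge0 .$$

Multiplying by $2/(1-\alpha)$ and rearranging gives

$$Q(Ly)-\big(\alpha|\omega|^2-|\eta|^2\big)\ge\frac{1+\alpha}{1-\alpha}\Big(\frac{|\xi'-\alpha\omega|^2}{\alpha}+|\eta'-\eta|^2\Big).$$

Thus $Q(Ly)\ge Q(y)$, with equality only if $\eta'=\eta$ and $\xi'=\alpha\omega$.

Let $y\in N^\perp$ be an eigenvector whose eigenvalue $z$ has modulus one. By Proposition 1, $z\ne1$. So $\eta=0$ and $\Lambda\omega=\alpha\omega$. Then $\omega\in U\cap H_1^\perp$, and this space is zero by nondegeneracy. Hence $Ly=0$, a contradiction.

(b) Let the subscripts 1 and 2 denote components in $H_1$ and $H_1^\perp$. Put $Q(y)=|y_1|^2-|y_2|^2/\lambda$, which is positive on the nonzero space $H_1\cap N^\perp$. Let $v=\Phi y$ and $g=\Phi^*Bv$. Then

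$$Q(Ly)-Q(y)\ge2\langle y_1,g_1\rangle+\frac{|y_2|^2}{\lambda}-\lambda|y_2+g_2|^2 .$$

The last two terms together equal

$$2\langle y_2,g_2\rangle-\frac{2\lambda}{1-\lambda}|g_2|^2+\frac{1-\lambda^2}{\lambda}\Big|y_2-\frac{\lambda}{1-\lambda}g_2\Big|^2 .$$

Consequently

$$Q(Ly)-Q(y)\ge2\Big(v\cdot Bv-\frac{\lambda}{1-\lambda}\,Bv\cdot CBv\Big).$$

The hypothesis says $\kappa>\lambda/(1-\lambda)$, so the right side is positive unless $v=0$. An eigenvector for an eigenvalue of modulus one therefore has $\Phi y=0$. It is then an eigenvector of $\Lambda$ and lies in $N$. ■

By (2), part (b) rules out uniform crossover whenever $\chi(\kappa+1)>2$, however long the strings are. For one point crossover it only demands $l\ge1+\chi(\kappa+1)$.

## 4. Construction of stabilizing codings

We use a theorem of Fisher and Fuller [10] (see also [6]). If all leading principal minors of a real matrix $R$ are positive, there is a positive diagonal matrix $\Delta$ such that all eigenvalues of $\Delta R$ are real and positive. Part (a) of the following lemma is in essence contained in Ballantine's work on products of positive definite matrices [5]. We include a proof.

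**Lemma 1.** Let $E$ be a real $d\times d$ matrix with $\det E>0$ that is nonsymmetric or positive definite. Write $E(v,w)=v\cdot Ew$.

(a) If $E(v,v)>0$ for some $v$, there are vectors $\tau_1,\dots,\tau_d$ such that the matrix $R_{ij}=E(\tau_i,\tau_j)$ has only positive eigenvalues.

(b) In any case there are $\tau_0,\dots,\tau_d$ and $\delta>0$ such that the matrix $R_{ij}=E(\tau_i,\tau_j)+\delta\,\mathbf 1_{i=j=0}$ has only positive eigenvalues.

In both cases $\tau_1,\dots,\tau_d$ are linearly independent.

*Proof.* It suffices to make the leading principal minors of $R$ positive. Indeed, $\Delta R$ is similar to $\Delta^{1/2}R\Delta^{1/2}$, which has the same form as $R$. The independence follows because $R$ is nonsingular. Call $v$ *positive* for $E$ if $E(v,v)>0$. Note that $w$ is positive for $E$ if and only if $Ew$ is positive for $E^{-1}$.

(a) If $E$ is positive definite, any basis will do. If $d=2$, take a basis that begins with a positive vector. So let $d\ge3$ and let $E$ be nonsymmetric. We claim that there are positive vectors $v,w$ with $E(v,w)=0$.

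Suppose not. Then $E$ is not positive definite on any plane. In suitable coordinates $(s,u,r)$, with $s\in\mathbb R$, its quadratic form is therefore $s^2-|u|^2$. By connectedness $E(v,w)>0$ for all $v,w$ in the open cone $s>|u|$, so $E(v,w)\ge0$ on the closed cone. The closed cone contains the subspace $s=u=0$. Hence $E$ annihilates this subspace, and the coordinates $r$ are absent.

For orthonormal $u,u'$ the function $E\big((1,u),(1,u\cos\theta+u'\sin\theta)\big)$ is nonnegative and vanishes at $\theta=0$. Differentiating gives $E((1,u),(0,u'))=0$. The symmetric part of $E$ vanishes on this pair, so the skew part does too. Using both $u$ and $-u$, and $d-1\ge2$, we find that the skew part is zero. This contradiction proves the claim.

The vector $Ew$ lies in $v^\perp$ and is positive for $E^{-1}$. The existence of such a vector persists under small changes of $v$. A nonzero skew form can vanish on $v^\perp$ only if $v$ lies in a fixed plane. We may therefore assume also that the form $E^{-1}$ is nonsymmetric on $v^\perp$.

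Take an orthonormal basis beginning with a multiple of $v$. The Schur complement of the first entry of $E$ is the inverse of this restricted form. So it is nonsymmetric, has a positive vector, and has positive determinant. Induction gives $\tau_2,\dots,\tau_d\in v^\perp$, and we put $\tau_1=v$.

(b) If $E$ has a positive vector, use (a) with $\tau_0=0$. Otherwise $E$ is nonsymmetric and negative semidefinite. We first find $v,w$ with

$$E(v,w)^2>E(v,v)E(w,w).$$

If $E$ is skew this is clear. If not, choose $v,u$ with $E(v,v)\,(E(v,u)-E(u,v))\ne0$ and put $w=v+su$. The difference of the two sides is $s$ times this number plus $O(s^2)$, so a small $s$ of the right sign works.

Now choose $\delta>|E(v,v)|$ with $\delta|E(w,w)|<E(v,w)^2$, and let

$$E'=E-\frac{Evv^TE}{\delta+E(v,v)}=\big(E^{-1}+vv^T/\delta\big)^{-1}.$$

This matrix is nonsymmetric, and $\det E'=\delta\det E/(\delta+E(v,v))>0$. The vector $Ew$ is positive for its inverse, so (a) applies to $E'$. With $\tau_0=v$, the Schur complement of the positive entry $R_{00}$ is the matrix $E'(\tau_i,\tau_j)$. ■

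Our coding stores almost all variation of the actions in parities that crossover destroys. A small part is stored in single bits, which crossover preserves. A further small part is stored in the product of two bits, whose distance determines how long the population remembers it.

**Proposition 5.** Let $p$ be admissible and $(1-\chi)\rho<1$. Then some coding stabilizes $p$ under one point crossover with probability $\chi$. If in addition $\chi(\kappa+1)<1$, some coding stabilizes $p$ under uniform crossover with probability $\chi$.

*Proof.* *Step 1: a limiting system.* Let $\alpha=1-\chi$ and

$$\hat B=\chi B\big(I-\alpha(I+CB)\big)^{-1}=\Big(B^{-1}-\frac\alpha\chi C\Big)^{-1}.$$

Since $\alpha\rho<1$, the determinant of $I-\alpha(I+CB)$ is positive. Hence $\det(-\hat B)>0$. The second expression shows that $\hat B$ is nonsymmetric if $B$ is, and negative definite if $B$ is. So Lemma 1 applies to $E=-\hat B$.

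For one point crossover take $\tau_0,\dots,\tau_d$ and $\delta$ from part (b). For uniform crossover the extra hypothesis says $\kappa<\alpha/\chi$, which means that $E$ has a positive vector. We then use part (a) and omit everything with index 0 below.

For small $\varepsilon>0$ put $t_i=\sqrt\varepsilon\,\tau_i$, $\lambda_0=1-\varepsilon\delta$, and $\lambda_1=\dots=\lambda_d=1$. Define $D_\infty$ as in (3) from

$$\Gamma_\infty(z)=\sum_i\frac{\lambda_i}{z-\lambda_i}t_it_i^T+\frac{\alpha}{z-\alpha}\Big(C-\sum_it_it_i^T\Big).$$

We claim that $D_\infty$ has no zero with $|z|\ge1$ if $\varepsilon$ is small. First, $D_\infty(1)\ne0$ because $t_1,\dots,t_d$ are independent. At any other such zero there is $v\ne0$ with $v=\Gamma_\infty(z)Bv$. Put $Y_i=\varepsilon\lambda_i\,\tau_i\cdot Bv/(z-\lambda_i)$. Then $(v,Y)$ is an eigenvector, with eigenvalue $z$, of the linear map

$$\begin{aligned}v'&=\alpha(I+CB)v+\sum_i(\lambda_i-\alpha)(Y_i+\varepsilon\,\tau_i\cdot Bv)\,\tau_i,\\ Y_i'&=\lambda_i(Y_i+\varepsilon\,\tau_i\cdot Bv).\end{aligned}$$

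At $\varepsilon=0$ this map is block triangular. It has the eigenvalues of $\alpha(I+CB)$, which lie inside the unit circle, and the semisimple eigenvalue 1. The left eigenvectors for 1 are the coordinates $Y_i$, and the right eigenvectors satisfy $Bv=\hat B\sum_jY_j\tau_j$.

First order perturbation theory shows that the eigenvalue 1 splits into $1-\varepsilon r+o(\varepsilon)$, where $r$ runs through the eigenvalues of the matrix $R$ of Lemma 1. These are positive, which proves the claim.

We fix $\varepsilon$ so small that, in addition, $\varepsilon\delta<\chi$ and

$$q(s)=p+\sum_is_it_i$$

is positive on the used actions for all signs $s_i=\pm1$.

*Step 2: the coding.* Let $K$ be a large integer and $l=K^3$. Round each $q(s)$ to a probability vector $q_K(s)$ with the same support and entries in $2^{-K}\mathbb Z$, so that $q_K\to q$. A string contains:

- *working bits* $s_1,\dots,s_d,s_0',s_0''$, where we put $s_0=s_0's_0''$;
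- $K$ *noise groups* of $K$ bits each;
- one *switch* for each unused action.

The other bits are ignored. If some switch equals $-1$, the string codes the action of the first such switch. Otherwise we form the product of the bits in each noise group, obtaining one of $2^K$ sign patterns. For each $s$ we assign a fraction $q_K(s)_a$ of these patterns to action $a$.

For one point crossover we put the working bits at positions $\lfloor\theta l\rfloor$ with fixed distinct values $\theta\in(0,1)$. The values for $s_0'$ and $s_0''$ differ by $\varepsilon\delta/\chi$. Each noise group has one bit among the first $K$ positions and its other bits among the last $K^2$. For uniform crossover the positions do not matter. By (2), as $K\to\infty$:

- $\lambda_S\to\alpha$ uniformly over all $S$ that contain a noise group;
- $\lambda_S$ stays bounded away from 1 for sets of two or more working bits;
- $\lambda_{\{s_0',s_0''\}}\to\lambda_0$ in the one point case.

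*Step 3: the stable state.* Consider the product state in which the switches equal $+1$, the working bits have means $u$, and all other bits have mean zero. Its action frequencies are a polynomial $P_K(u)$ of bounded degree, whose coefficients converge to those of

$$P(u)=p+\sum_{i\ge1}u_it_i+u_0'u_0''t_0 .$$

Since $DP(0)$ maps onto $T$, there are $u^K\to0$ with $P_K(u^K)=p$. The corresponding state $\nu$ carries $p$ and is separated.

The vector $h_S$ vanishes unless $S$ consists of working bits and complete noise groups. For sets of working bits only, $h_S$ is a Walsh coefficient of $q_K$. It tends to $t_i$ for $S=\{s_i\}$ with $i\ge1$, to $t_0$ for $S=\{s_0',s_0''\}$, and to zero otherwise. In particular $\nu$ is nondegenerate for large $K$.

Because $\sum_Sh_Sh_S^T=C$, the sum over the sets containing a noise group tends to $C-\sum_it_it_i^T$. Together with Step 2 this gives $D\to D_\infty$ uniformly on the compact set $\{|z|\ge1\}\cup\{\infty\}$. So $D$ has no zero there for large $K$, and Proposition 1 completes the proof. ■

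We can now answer the question of the introduction. Adding a constant $\gamma$ to all payoffs leaves the equilibria unchanged, and large $\gamma$ means weak selection.

**Corollary 1.** Let $p$ be a regular mixed equilibrium.

(a) Let $(1-\chi)\rho<1$, which always holds for $\chi=1$. Some coding stabilizes $p$ under one point crossover if and only if $p$ is admissible.

(b) Fix $\chi\in(0,1)$ and use the payoffs $f+\gamma$ with $\gamma$ sufficiently large. Then the equivalence in (a) holds. Under uniform crossover, some coding stabilizes $p$ if and only if $p$ is admissible and $B$ is not positive definite.

*Proof.* Part (a) combines Propositions 3 and 5. In (b) the Jacobian is multiplied by $\theta=\bar f/(\bar f+\gamma)\to0$. So $\rho\to1$, and $\kappa$ is replaced by $\kappa/\theta$. If $B$ is positive definite, then $\kappa/\theta\to\infty$ and Proposition 4(b) applies. Otherwise $\kappa\le0$, and Propositions 3 and 5 apply. ■

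In a generic matrix game $B$ is nonsymmetric whenever $d\ge2$, and for $d=1$ index $+1$ means $B<0$. In such a game the admissible equilibria are exactly the mixed equilibria of index $+1$.

The condition $(1-\chi)\rho<1$ cannot be weakened in general.

**Corollary 2.** Consider the rock-paper-scissors game in which a tie pays $1$, a win $1+a$, and a loss $1-b$, with $a>0$ and $0<b<1$. Some coding stabilizes its equilibrium under one point crossover if and only if

$$\chi>1-\frac{3+a-b}{\sqrt{9+3(a-b)+a^2+ab+b^2}}.$$

If this inequality fails, no coding stabilizes it under any crossover operator applied with probability $\chi$.

*Proof.* Here $C=I/3$. If we identify $T$ with $\mathbb C$, then $CB$ is multiplication by

$$\beta=\frac{(b-a)+i\sqrt3\,(a+b)}{2(3+a-b)}.$$

As $\beta$ is not real, $p$ is admissible. We have $\|(I+CB)v\|=\rho\|v\|$ with $\rho=|1+\beta|$, and the displayed bound is $1-1/\rho$. Now apply Propositions 4(a) and 5. ■

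Take for example $a=0.1$ and $b=0.2$, so that a loss costs twice what a win brings. One point crossover with a suitable coding stabilizes the equilibrium for every $\chi\ge0.021$. Since $\kappa=29/14$, uniform crossover with $\chi>28/43$ fails for every coding.

The codings of Proposition 5 are long and depend on the game. If $B$ is negative semidefinite, as it is in zero-sum games, one short coding suffices. The *majority coding* splits $3(m-1)$ bits into triples. A string codes action $a$ if triple $a$ is the first with majority $+1$, and action $m$ if there is no such triple. The proof below is a discrete time relative of the passivity argument in [1].

**Proposition 6.** Let $p$ be completely mixed and $B$ negative semidefinite. Take any crossover operator applied with probability $\chi<2/5$. For the payoffs $f+\gamma$ with $\gamma$ sufficiently large, the majority coding stabilizes $p$.

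*Proof.* Give the three bits of triple $a$ the same probability $u_a$ of being $+1$. Choose it so that the majority is $+1$ with probability $u_a^2(3-2u_a)=p_a/(p_a+\dots+p_m)$. This state carries $p$, is nondegenerate, and has only free bits.

With $t=u_a(1-u_a)\le1/4$, the single bits explain the fraction $12t/(3+4t)\le3/4$ of the variance of the majority. For a function of the independent majorities, the projection onto $H_1$ comes only from its additive part in the majorities. Hence $C_1\le\frac34C$.

Suppose $D(z)=0$ with $|z|\ge1$. Then $z\ne1$, and $v=\Gamma(z)g$ for some $v$ with $g=Bv\ne0$. Therefore

$$0\ge\operatorname{Re}(\bar g\cdot v)=\sum_S\operatorname{Re}\frac{\lambda_S}{z-\lambda_S}\,|h_S\cdot g|^2 .$$

For $|S|=1$ the coefficient is at least $-1/2$. For $|S|\ge2$ we have $\lambda_S/(1-\lambda_S)\ge(1-\chi)/\chi>3/2$, so the coefficient exceeds $3/2$ in a neighborhood of $z=1$ that does not depend on $\gamma$. In this neighborhood the sum exceeds $(-\frac12\cdot\frac34+\frac32\cdot\frac14)\,\bar g\cdot Cg=0$, a contradiction.

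Outside the neighborhood $\Gamma$ is bounded, while $B\to0$ as $\gamma\to\infty$. So there is no zero there either, and Proposition 1 applies. ■

Our stable states are not isolated, so one might fear that mutation carries the population along the continuum and out of the stable region. This can be avoided.

**Proposition 7.** Let $p$ be completely mixed. The codings of Proposition 5 can be chosen so that, for every sufficiently small mutation probability $\mu>0$, the expected dynamics has an asymptotically stable fixed point. The action frequencies of this point tend to $p$ as $\mu\to0$.

*Proof.* Let $\Psi=\sum_i\log(1-u_i^2)$, where $u_i$ is the mean of bit $i$. As a function of the working bits, $\Psi$ has a nondegenerate maximum at $0$ on the manifold $P=p$. By the implicit function theorem for the Lagrange conditions, we may take $u^K$ in Step 3 to be a nondegenerate local maximum on $P_K=p$. The action frequencies depend on the other means only through products of $K\ge3$ of them. So $\nu$ is a nondegenerate local maximum of $\Psi$ on the whole manifold $Z$ of fixed points.

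Mutation changes the means of a product state by $-2\mu u$. The metric induced by $H$ is $\sum_idu_i^2/(1-u_i^2)$, and in this metric $-2u$ is the gradient of $\Psi$. Choose coordinates $(a,b)$ with $Z=\{b=0\}$ and with the $b$-directions tangent to the invariant spaces $N^\perp$. The dynamics becomes

$$\begin{aligned}a'&=a+\mu\operatorname{grad}(\Psi|_Z)(a)+O(|b|^2+\mu|b|+\mu^2),\\ b'&=L(a)b+O(|b|^2+\mu),\end{aligned}$$

where $L(a)$ has spectral radius below one.

The second fixed point equation gives $b=O(\mu)$. The first then reads $\operatorname{grad}(\Psi|_Z)(a)=O(\mu)$ and has a solution within $O(\mu)$ of $\nu$. At this point the linearization has off-diagonal blocks $O(\mu)$ and diagonal blocks $I+\mu G+O(\mu^2)$ and $L+O(\mu)$. Here $G$ is the linearized gradient field at $\nu$, and its eigenvalues are negative. For small $\mu$ all eigenvalues therefore lie inside the unit circle. ■

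## 5. Conclusion

We have determined how far the coding controls the local stability of a regular mixed equilibrium at nondegenerate states. It cannot overcome a negative index, and in a potential game it cannot stabilize anything but a local maximum of the potential. With one point crossover at a sufficient rate there is no other obstacle. Uniform crossover lacks the adjustable memory that the distance between two bits provides, and under weak selection this costs it the equilibria with a positive definite Jacobian. A simulation in which a GA approaches or leaves a mixed equilibrium may thus reflect the coding as much as the economic system.

Several questions remain open. We know the least sufficient crossover probability for rock-paper-scissors, but not for a general game. For uniform crossover, Propositions 4 and 5 leave the range $1\le\chi(\kappa+1)\le2$ undecided. We have also not estimated the basins of attraction, or the weight that the limit distribution of the finite population Markov chain gives to the states constructed here.
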